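\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{\textbf{A Short Proof of the Error Bound for Spectral Clustering Over Distributed Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Data held at several sites can be clustered cheaply by compressing each site with K-means and running spectral clustering on the codewords. Yan, Wang, Wang, Wu and Wang showed that, with at least $k$ codewords per site in $\mathbb{R}^d$, this changes the labels of a fraction $O(k^{-2/d})$ of the points. We give a short, self-contained proof. It rests on one observation: once the trivial eigenvector is removed, every entry of the normalized affinity matrix is the same Lipschitz function of one affinity and three averages of affinities. This gives a deterministic inequality between clustering error and mean squared distortion, for any sample size and any number of clusters. Taylor expansions, a noise model, fourth moments and the consistency of K-means are not needed.
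\end{abstract}

\section{Introduction}
\label{section:introduction}
Spectral clustering \cite{ShiMalik} partitions data using eigenvectors of a matrix of pairwise similarities. Forming this matrix requires all the data, which is an obstacle when they are stored at different sites. Yan et al.\ \cite{YWWWW} let each site send only a few K-means codewords to a server. The server clusters the codewords, and each point inherits the label of its codeword. One then asks, {\it how many points are labeled differently than if all the data had been pooled?}

The main theorem of \cite{YWWWW}, Theorem 3 there, gives the answer. If the $S$ sites have densities $f_1,\dots,f_S$ on $\mathbb{R}^d$ and each sends at least $k$ codewords, then the fraction of such points is at most
\begin{equation}
\label{eq:goal}
C\max_{s}\|f_s\|_{d/(d+2)}\,k^{-2/d}+O(k^{-4/d}),
\end{equation}
where $\|f\|_\alpha=(\int f^\alpha)^{1/\alpha}$. The original proof models the compression error as symmetric bounded noise. From \cite{YHJ} it takes an eigenvector bound, a first-order expansion of the Laplacian, and the proofs of two lemmas that estimate the terms of that expansion by second and fourth moments of the noise. It ends with Zador's theorem \cite{Zador} and Pollard's consistency theorem \cite{Pollard}.

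We replace the expansions by a single Lipschitz estimate. The estimate requires no smallness of the perturbation, so it also applies when the two graphs have different vertex sets. It therefore covers the recursion to more than two clusters, which is not written out in \cite{YWWWW}. Pollard's theorem is avoided by comparing K-means with one fixed codebook. From Zador's theorem we need only an upper bound with a loose constant, and we prove it.

Section~\ref{section:method} fixes the setting and Section~\ref{section:related} reviews earlier work. The whole proof is in Section~\ref{section:theory}. Section~\ref{section:discussion} examines the assumptions and the constant, and Section~\ref{section:conclusion} concludes.

\section{The framework for distributed spectral clustering}
\label{section:method}
The data are $X_1,\dots,X_N\in\mathbb{R}^d$, and site $s$ holds $N_s$ of them.

\subsection{Spectral clustering}
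To split a set $V\subseteq\{1,\dots,N\}$, form the $N\times N$ affinity matrix $A$ with bandwidth $h$,
\[
a_{ij}=\exp\big(-\|X_i-X_j\|^2/(2h^2)\big)\ \text{ for } i,j\in V,\qquad a_{ij}=0\ \text{ otherwise}.
\]
Let $d_i=\sum_j a_{ij}$ and $D=\operatorname{diag}(d_i)$. On the coordinates in $V$, the Laplacian is $\mathcal{L}=I-D^{-1/2}AD^{-1/2}$. The Gaussian kernel is positive and positive semidefinite, so the eigenvalues of $\mathcal{L}$ satisfy
\[
0=\lambda_1<\lambda_2\le\lambda_3\le\dots\le 1 .
\]
The eigenvector for $\lambda_1$ is $(\sqrt{d_i})_{i\in V}$. Let $v$ be a unit eigenvector for $\lambda_2$, extended by zero outside $V$. Normalized cuts divides $V$ into a part $V^+$ where $v\ge0$ and a part $V^-$ where $v\le0$, with any rule for ties. Starting from all the data, $K-1$ splits give $K$ clusters.

\subsection{Local quantization}
Site $s$ chooses $k_s$ codewords to minimize $\sigma_s^2$, the mean squared distance from its points to their nearest codewords. As in the analysis of \cite{YWWWW}, K-means refers to this minimizer. Let $\tilde X_i=X_i+\epsilon_i$ be the codeword of $X_i$. The overall distortion is
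\begin{equation}
\label{eq:sigma}
\sigma^2=\frac1N\sum_{i=1}^N\|\epsilon_i\|^2=\sum_{s=1}^S\frac{N_s}{N}\,\sigma_s^2 .
\end{equation}

\subsection{Algorithmic description}
The procedure analyzed in \cite{YWWWW} is normalized cuts on $\tilde X_1,\dots,\tilde X_N$, so each codeword counts as often as it is used. We mark the objects of this run with a tilde. A server can carry it out from the codewords $Y_p$ and their group sizes $W_p$, by multiplying the affinity of $Y_p$ and $Y_q$ by $W_pW_q$. Indeed, if $\tilde V$ contains two distinct codewords then $\tilde\lambda_2<1$, and the eigenvalue equation makes $\tilde v$ constant on groups.

We compare runs that split corresponding clusters in the same order. The two initial sets are partners. When partners $V$ and $\tilde V$ are split, choose the sign of $\tilde v$ so that $\langle v,\tilde v\rangle\ge0$, and make $V^\pm$ the partner of $\tilde V^\pm$. The points {\it flipped} at this split are
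\[
F=(V^+\cap\tilde V^-)\cup(V^-\cap\tilde V^+).
\]
The error rate $\rho$ is the fraction of points whose two final clusters are not partners. Against any true labels, the accuracies of the two runs differ by at most $\rho$.

\section{Related work}
\label{section:related}
The plan of passing from the data to the Laplacian, then to its eigenvector, and then to the labels is due to Huang et al.\ \cite{HYJT}. Yan, Huang and Jordan \cite{YHJ} combined it with quantization theory for one site, and \cite{YWWWW} extended it to several. We keep this plan. We know of no other proof of \eqref{eq:goal}.

Other stability results are close in spirit. Hunter and Strohmer \cite{HunterStrohmer} bound the change of the normalized Gaussian affinity matrix entry by entry, when all distances are nearly preserved. Ageev and Aizenbud \cite{AgeevAizenbud} treat the unnormalized Laplacian under uniformly small displacements. The K-means objective, in contrast, measures displacement in mean square. Acharya et al.\ \cite{Acharya} use the margins $|v_i|$ to control a sign partition under diagonal perturbations.

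Several of our tools are borrowed. The matrix $B$ below is the normalized modularity matrix \cite{Bolla}. Lemma~\ref{lemma:eigen} is a Davis--Kahan inequality \cite{DavisKahan}, with the variational proof of Vu and Lei \cite{VuLei}. Counting errors by their cost in squared distance is standard; see, for example, \cite{LeiRinaldo}. Lemma~\ref{lemma:quant} is Zador's random coding argument \cite{Zador}, with a heavy-tailed component in the manner of Pierce's lemma \cite{GrafLuschgy}. The simplification offered here lies in Lemma~\ref{lemma:lip} and its use in Theorem~\ref{thm:pert}.

\section{Analysis of the algorithm}
\label{section:theory}
Fix $\delta,g,\tau>0$. We assume the following at each split.
\begin{itemize}
\item[(H1)] {\it Degrees:} $d_i\ge\delta N$ on $V$, and $\tilde d_i\ge\delta N$ on $\tilde V$.
\item[(H2)] {\it Eigengap:} $\lambda_3-\lambda_2\ge g$.
\item[(H3)] {\it Rounding:} $\sum_{i\in F}v_i^2\ge\tau^2|F|/N$.
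\end{itemize}
These correspond to the standing assumptions of \cite{YWWWW}. Theorem 1 there assumes $d_i/N>\delta_0$ and $\|(\tilde D-D)D^{-1}\|_2=o(1)$, which give (H1) with $\delta=\delta_0/2$. The number $g$ is the minimal eigengap of their Theorem 3, and we need it only for the pooled run.

Condition (H3) holds, for instance, when the coordinates of $v$ form two clusters on either side of zero, in the sense that $|v_i|\ge\tau/\sqrt N$ on $V$. Since $v_i\tilde v_i\le0$ on $F$, it implies
\begin{equation}
\label{eq:round}
\tau^2\,|F|/N\le\|v-\tilde v\|^2 .
\end{equation}
It takes the place of the assumptions $\mathbb{A}_{1-3}$, which \cite{YWWWW} invokes without stating. Their role there is to supply \eqref{eq:round} with $\tau=1$. We use (H3) in this section only through \eqref{eq:round}, so both theorems below also hold under $\mathbb{A}_{1-3}$, or any other condition that gives \eqref{eq:round}. Section~\ref{section:rounding} shows that some such condition is necessary.

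\subsection{Perturbation analysis}
Subtract from $I-\mathcal{L}$ the projection onto its trivial eigenvector, and pad with zeros. This gives the $N\times N$ matrix $B$ with
\[
b_{ij}=\frac{a_{ij}}{\sqrt{d_id_j}}-\frac{\sqrt{d_id_j}}{\sum_l d_l}\ \text{ for } i,j\in V,\qquad b_{ij}=0\ \text{ otherwise}.
\]
Its eigenvalues are $1-\lambda_2\ge1-\lambda_3\ge\dots\ge0$, together with zeros. So $v$ is a top eigenvector of $B$, with gap at least $g$. Likewise $\tilde v$ is a top eigenvector of $\tilde B$. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

\begin{lemma}
\label{lemma:eigen}
Under (H2), $\|v-\tilde v\|\le 2\|B-\tilde B\|_{\mathrm F}/g$.
\end{lemma}
\begin{proof}
Let $c=\langle v,\tilde v\rangle\in[0,1]$. Using in turn the gap of $B$, the inequality $\tilde v^\top\tilde B\tilde v\ge v^\top\tilde Bv$, and Cauchy--Schwarz,
\begin{align*}
g(1-c^2)\le v^\top Bv-\tilde v^\top B\tilde v
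&\le\langle B-\tilde B,\;vv^\top-\tilde v\tilde v^\top\rangle\\
&\le\|B-\tilde B\|_{\mathrm F}\sqrt{2(1-c^2)} .
\end{align*}
Hence $\|v-\tilde v\|^2=2(1-c)\le2(1-c^2)\le4\|B-\tilde B\|_{\mathrm F}^2/g^2$.
\end{proof}

\begin{lemma}
\label{lemma:lip}
Under (H1), $\|B-\tilde B\|_{\mathrm F}\le 4L\|A-\tilde A\|_{\mathrm F}/N$, where $L$ depends only on $\delta$. The sets $V$ and $\tilde V$ need not be equal.
\end{lemma}
\begin{proof}
Let $r_i=d_i/N$ be the mean of row $i$ of $A$, and let $m$ be the mean of all entries. By (H1), $|V|\ge\delta N$ and so $m\ge\delta^2$. For all $i$ and $j$,
\[
Nb_{ij}=\Phi(a_{ij},r_i,r_j,m),\qquad
\Phi(a,x,y,m)=\frac{a-xy/m}{\sqrt{\max(x,\delta)\max(y,\delta)}},
\]
where both sides vanish outside $V\times V$. The same formula gives $\tilde B$ from $\tilde A$. On $[0,1]^3\times[\delta^2,1]$ the denominators stay away from zero, so $\Phi$ is $L$-Lipschitz in each variable for some $L=L(\delta)$.

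As $N\times N$ arrays, the four arguments are $A$, $AP$, $PA$ and $PAP$, where $P=\mathbf{1}\mathbf{1}^\top/N$ is an orthogonal projection. When $A$ is replaced by $\tilde A$, each moves by at most $\|A-\tilde A\|_{\mathrm F}$. The triangle inequality finishes the proof.
\end{proof}

The two lemmas give a bound in which the $\epsilon_i$ are arbitrary vectors.

\begin{theorem}
\label{thm:pert}
Assume (H1)--(H3), and put $\kappa=(8L/(\tau g))^2$. Then
\[
\rho\le(1+2\kappa)^{K-1}\,\sigma^2/h^2 .
\]
\end{theorem}
\begin{proof}
Let $\rho_t$ be the error rate after $t$ splits, so $\rho_0=0$. At the next split, $V$ and $\tilde V$ differ in at most $N\rho_t$ points. At most $2N^2\rho_t$ pairs $(i,j)$ involve such a point, and for them $|a_{ij}-\tilde a_{ij}|\le1$. All other pairs satisfy $|a_{ij}-\tilde a_{ij}|^2\le\|\epsilon_i-\epsilon_j\|^2/(2h^2)$, because the gradient of $z\mapsto e^{-\|z\|^2/(2h^2)}$ has norm at most $1/(h\sqrt e)$. Also
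\[
\textstyle\sum_{i,j}\|\epsilon_i-\epsilon_j\|^2=2N^2\sigma^2-2\|\sum_i\epsilon_i\|^2\le2N^2\sigma^2 .
\]
The new errors at this split are the points of $F$. So \eqref{eq:round} and the two lemmas give
\[
\rho_{t+1}-\rho_t=\frac{|F|}{N}\le\kappa\,\frac{\|A-\tilde A\|_{\mathrm F}^2}{N^2}\le\kappa\Big(\frac{\sigma^2}{h^2}+2\rho_t\Big).
\]
Thus each of the $K-1$ splits multiplies $\sigma^2/h^2+2\rho_t$ by at most $1+2\kappa$.
\end{proof}

\subsection{Quantization errors of K-means}
It remains to bound $\sigma^2$. For a density $f$, let $Q_n(f)$ be the infimum of $\int\operatorname{dist}(x,Y)^2f(x)\,dx$ over codebooks $Y$ with at most $n$ points. Let $\omega$ be the volume of the unit ball, and put $\beta_d=\Gamma(1+2/d)(2/\omega)^{2/d}$. The next lemma is a weak form of Zador's theorem, under its usual moment condition. The Gaussian mixtures of \cite{YWWWW} satisfy this condition.

\begin{lemma}
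\label{lemma:quant}
If $\int\|x\|^\theta f(x)\,dx<\infty$ for some $\theta>2$, then
\[
\limsup_{n\to\infty}\,n^{2/d}Q_n(f)\le\beta_d\|f\|_{d/(d+2)}<\infty .
\]
\end{lemma}
\begin{proof}
Let $\alpha=d/(d+2)$, and let $w$ be the density proportional to $(1+\|y\|)^{-\theta d/2}$. By H\"older's inequality, $Z=\int f^\alpha\le(\int fw^{-2/d})^\alpha<\infty$. Take as codewords the origin and $n$ independent draws from $p=(f^\alpha/Z+w)/2$. The distance from $x$ to this codebook is at most $\|x\|$. It exceeds $tn^{-1/d}$ with probability at most $e^{-M_n(x,t)}$, where
\[
M_n(x,t)=n\int_{\|y-x\|\le tn^{-1/d}}p(y)\,dy .
\]
Averaging over the codebook,
\[
n^{2/d}Q_{n+1}(f)\le\int f(x)\int_0^{n^{1/d}\|x\|}2t\,e^{-M_n(x,t)}\,dt\,dx .
\]
By Lebesgue's differentiation theorem, $M_n(x,t)\to\omega t^dp(x)$ for almost every $x$. In the range of integration $\|y\|\le2\|x\|$, so $M_n(x,t)\ge\omega t^dw(2x)/2$. Since $\int_0^\infty2te^{-ut^d}dt=\Gamma(1+2/d)u^{-2/d}$ and $\int f(x)w(2x)^{-2/d}dx<\infty$, dominated convergence applies. The right side tends to
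\[
\Gamma(1+2/d)\,\omega^{-2/d}\int fp^{-2/d}\le\beta_dZ^{1+2/d}=\beta_d\|f\|_{d/(d+2)},
\]
where we used $p\ge f^\alpha/(2Z)$ and $1-2\alpha/d=\alpha$.
\end{proof}

We can now prove the main theorem of \cite{YWWWW}.

\begin{theorem}
\label{thm:main}
Let the data at site $s$ be i.i.d.\ from a density $f_s$ with a finite moment of some order greater than $2$. Let $k=\min_sk_s$, and let $\mathcal{H}$ be the event that (H1)--(H3) hold. Put $C=2\beta_d(1+2\kappa)^{K-1}/h^2$. There is a constant $C'$, depending only on the densities, such that
\[
R_k=C\max_s\|f_s\|_{d/(d+2)}\,k^{-2/d}+C'k^{-4/d}
\]
bounds the error in both of the following senses.
\begin{itemize}
\item[(a)] Almost surely, $\rho\,\mathbf{1}_{\mathcal H}\le R_k$ once $N_1,\dots,N_S$ are large enough.
\item[(b)] For all sample sizes, $\mathbb{E}[\rho\,\mathbf{1}_{\mathcal H}]\le R_k$.
\end{itemize}
For large $k$ the term $C'k^{-4/d}$ can be omitted.
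\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:quant} there is $k_0$ such that $Q_k(f_s)<2\beta_d\|f_s\|_{d/(d+2)}k^{-2/d}$ for all $s$ and all $k\ge k_0$. Take $C'=k_0^{4/d}$. If $k<k_0$, then $\rho\le1\le R_k$.

If $k\ge k_0$, fix for each site a nonrandom codebook of at most $k$ points whose expected distortion is below $2\beta_d\|f_s\|_{d/(d+2)}k^{-2/d}$. By optimality, $\sigma_s^2$ is at most the sample distortion of this codebook, which is an average of i.i.d.\ variables. So $\sigma_s^2$ is below the same bound in expectation and, by the strong law, almost surely for large $N_s$. Insert this in \eqref{eq:sigma} and apply Theorem~\ref{thm:pert}.
\end{proof}

In particular, if the assumptions hold with probability tending to one, as in \cite{YWWWW}, then so does the bound \eqref{eq:goal}.

\section{Discussion of the assumptions}
\label{section:discussion}
Nothing in this section is used in the proof above.

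\subsection{The rounding condition}
\label{section:rounding}
As we recall them, the assumptions behind $\mathbb{A}_{1-3}$ are stated informally in \cite{HYJT}. They ask that the coordinates of $v$ form two clusters, and that the perturbation be uncorrelated with those coordinates. We saw that a precise form of the first requirement gives (H3). So does a precise form of the second, without any new parameter.

\begin{proposition}
Assume (H1) and (H2). Suppose that, within each of $V^+$ and $V^-$, the indicator of $F$ has zero empirical covariance with $v_i$. Then (H3) holds with $\tau^2=g\delta^2/4$.
\end{proposition}
\begin{proof}
As $v$ is orthogonal to $(\sqrt{d_i})$, the sum of $\sqrt{d_i}\,|v_i|$ has the same value $T$ on $V^+$ and on $V^-$. Then
\[
g\le1-\lambda_2=\sum_{i,j\in V}\frac{a_{ij}v_iv_j}{\sqrt{d_id_j}}\le\Big(\sum_{i\in V}\frac{|v_i|}{\sqrt{d_i}}\Big)^2\le\Big(\frac{2T}{\delta N}\Big)^2 .
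\]
Since $d_i\le N$, the mean of $|v_i|$ on either side is at least $T/N^{3/2}\ge\tau/\sqrt N$. By hypothesis the same holds on $F$, if $F$ is nonempty. Apply Cauchy--Schwarz.
\end{proof}

With no rounding condition, \eqref{eq:goal} is false. Take $d=1$ and $K=2$. Let the sites sample independently and uniformly from $[-1,1]$, each with the same odd number $k\ge3$ of codewords. Then (H1) holds with $\delta=e^{-2/h^2}$. We use three published facts.
\begin{itemize}
\item A continuous, symmetric, strictly totally positive kernel on an interval has simple positive eigenvalues. Its second eigenfunction has exactly one interior zero, where it changes sign \cite{Pinkus}. The normalized Gaussian kernel is of this type, and by symmetry the zero is at $0$.
\item For a continuous positive kernel on a compact set, the eigenvalues of the sample Laplacian converge almost surely to those of the limit operator, away from $1$. For simple eigenvalues the eigenvectors converge uniformly, up to sign and scale \cite{LBB}. So (H2) eventually holds with a fixed $g$, and the pooled split agrees with the sign of $X_i$ on all but $o(N)$ points.
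\item If the optimal codebook of each size up to $k$ is unique, the sample codebook converges to the optimal one almost surely \cite{Pollard}. So the middle cell at each site tends to $[-1/k,1/k]$.
\end{itemize}
The distributed run gives a middle cell one label, while the pooled run cuts it in half. Hence $\liminf_N\rho\ge1/(2k)$ almost surely, which is not $O(k^{-2})$.

\subsection{The constant}
In \cite{YWWWW}, $C$ is described as depending on the number of clusters, the variance of the data, the bandwidth and the eigengap. The proof there also brings in $\delta_0$ and $d$. Our $C$ depends on $K$, $h$, $g$, $\delta$, $d$ and $\tau$, and $\tau=1$ under their rounding inequality. Under (H3) itself, the large-sample statement in fact holds with any $C\ge0$, if $C'$ may depend on all the parameters. To see this, take $C'=k_*^{4/d}$ below.

\begin{proposition}
In the setting of Theorem~\ref{thm:main} there is $k_*$ such that, for $k\ge k_*$, almost surely $\rho\,\mathbf{1}_{\mathcal H}=0$ once $N_1,\dots,N_S$ are large enough.
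\end{proposition}
\begin{proof}
Suppose some $f_s$ has unbounded support. Choose a ball with mass above $1-\delta/2$ at every site. Eventually fewer than $\delta N/2$ points lie outside it, and some point has affinity below $\delta/2$ with the whole ball. That point violates (H1).

Now let the supports be bounded, put $\eta=\max_i\|\epsilon_i\|$, and fix $r>0$. Cover each support by finitely many balls of radius $r$ centered in it. For some $q>0$, each ball eventually holds a fraction at least $q$ of the points of its site. If $\|\epsilon_i\|>3r$ at site $s$, then a whole ball is farther than $r$ from that site's codebook, and $\sigma_s^2\ge qr^2$. The proof of Theorem~\ref{thm:main} rules this out for large $k$, so eventually $\eta\le3r$.

On $\mathcal H$, consider a split with $V=\tilde V$. Implied constants will depend only on $\delta$, $g$ and $h$. As $\Phi$ is bounded and Lipschitz, the entries of $B$ are $O(1/N)$ and those of $B-\tilde B$ are $O(\eta/N)$. By Lemma~\ref{lemma:eigen}, $\|v-\tilde v\|=O(\eta)$. For $i\in F$, the numbers $(Bv)_i=(1-\lambda_2)v_i$ and $(\tilde B\tilde v)_i=(1-\tilde\lambda_2)\tilde v_i$ have nonpositive product, so
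\[
g|v_i|\le|(B(v-\tilde v))_i|+|((B-\tilde B)\tilde v)_i|=O(\eta/\sqrt N).
\]
For small $r$ this contradicts (H3) unless $F$ is empty. By induction, all the splits agree.
\end{proof}

The first paragraph of this proof also shows that the degree condition of \cite{YWWWW} cannot persist as $N\to\infty$ for an untruncated Gaussian mixture at a fixed bandwidth. For such data the relevant statements are the finite-sample ones, Theorem~\ref{thm:pert} and Theorem~\ref{thm:main}(b).

\section{Conclusion}
\label{section:conclusion}
The error bound for distributed spectral clustering follows from a Lipschitz estimate, a comparison of Rayleigh quotients and a random codebook. The sites enter only through the average \eqref{eq:sigma}, so their proportions and the overlap of their supports play no role. Theorem~\ref{thm:pert} does not use how the codewords were chosen. Under the same assumptions it applies to random projection trees and to local optima of Lloyd's algorithm, in terms of a distortion that each site can compute for itself.

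\end{document}
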